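# A short proof of the independent path theorem for temporal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Which nodes of a changing network can be steered from outside depends on the order in which its links appear. For discrete-time linear dynamics with freely chosen weights, and control signals that each act on one node, the independent path theorem of Pósfai and Hövel gives the answer. A set of nodes is structurally controllable exactly when it can be reached from intervention points along independent time-respecting paths. Here we give a self-contained proof that takes one paragraph in each direction. The paths are built backwards in time by repeating one step: a node is exchanged for an in-neighbor in a way that preserves linear independence. This step replaces the determinant expansions and min-max theorems of earlier proofs.

## I. Introduction

The wiring of a complex system is usually better known than the strength of its interactions. Structural controllability asks what the wiring alone implies about our ability to steer the system [1, 2]. Pósfai and Hövel posed this question for networks whose links change as fast as the states of the nodes [3]. Their independent path theorem reduces it to finding disjoint paths, and their analysis of model networks and of email data rests on this reduction.

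The proof in [3] converts the dynamics into a larger time-invariant system and then invokes Hosoe's theorem on stems and cycles [4]. As written, it shows that the paths are sufficient for control. That they are also necessary follows from the classical correspondence between matrix rank and disjoint paths, known in combinatorics [5–7] and in control theory [8, 9]. The proofs of this correspondence that we know, including recent ones [10–12], either expand a determinant or use Menger's theorem.

In this paper, we prove both directions from the definitions. Our contribution is the proof of necessity, which uses only the exchange step of Steinitz: if a linear combination lies outside a subspace, then so does one of its terms. For sufficiency we use the standard device of suppressing all links off the paths (see, e.g., [11]).

## II. Structural controllability and independent paths

A temporal network has nodes $V=\{v_1,\dots,v_N\}$ and directed links $(v_j,v_i,t)$, each active at one integer time $t$. Self-loops are allowed. As in [3], the state obeys

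$$x(t+1)=\mathbf A(t)x(t)+\mathbf B(t)u(t),\qquad t_0\le t<t_1=t_0+\Delta t, \tag{1}$$

where $a_{ij}(t)\neq0$ exactly when the link $(v_j,v_i,t)$ is present. Each scalar signal $u_k(t)$ is an *intervention*. If $b_{ik}(t)\ne0$, it acts on $v_i$, and $(v_i,t+1)$ is an *intervention point*. A path is *time-respecting* if its links are active in consecutive time steps. Paths are *independent* if no two occupy the same node at the same time.

Suppose that each intervention acts on one node. The theorem then says that $C\subseteq V$ can be controlled at time $t_1$, for some choice of the nonzero entries in (1), if and only if $|C|$ independent paths lead from intervention points to the nodes of $C$ at time $t_1$. The Supplementary Information gives the proof, in a form that allows arbitrary $\mathbf B(t)$.

The idea is as follows. Starting from $x(t_0)=0$, the state of every node at every time is a linear form in the interventions. Control of $C$ means that the forms at the targets are linearly independent. Put a marker on each target, and repeatedly move a latest marker back along a link, keeping the marked forms independent. Such a move always exists, because each form is a combination of the forms that feed into it. Markers never meet, because independent forms are distinct. Their trails are the required paths.

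Consider three nodes $a,b,c$, with interventions $\alpha$ and $\beta$ entering at $(a,1)$ and $(c,1)$. Take the links $a\to a$, $a\to b$, $c\to c$ at time 1, and $a\to a$, $b\to b$, $c\to b$ at time 2. With unit weights the states are:

| time | $a$ | $b$ | $c$ |
|---|---|---|---|
| 1 | $\alpha$ | $0$ | $\beta$ |
| 2 | $\alpha$ | $\alpha$ | $\beta$ |
| 3 | $\alpha$ | $\alpha+\beta$ | $0$ |

Mark $(a,3)$ and $(b,3)$. The second marker can retreat to $(b,2)$ or to $(c,2)$. Both are vacant, but choosing $(b,2)$ would lead to a collision at $(a,1)$. The rule rejects this choice at once, since $\alpha$ is already marked. No move ever has to be undone.

## III. Comparison with earlier proofs

Sufficiency is easy in any direct approach, so proofs of the theorem differ mainly in how they obtain paths from a rank condition. We know three routes.

*Path cancellation.* The Lindström–Gessel–Viennot argument [6, 7] writes each matrix entry as a sum over paths and expands a nonzero minor over permutations and tuples of paths. It then constructs a sign-reversing involution that cancels the intersecting tuples.

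*Minimum cuts.* If there are too few disjoint paths, Menger's theorem supplies a small separating set. One then shows that the transfer matrix factors through this set [10, 11]. The work of finding paths is done inside Menger's theorem.

*Matchings.* The rank of the transfer matrix is related to that of a larger block matrix by a Schur complement. A nonzero term is selected in the expansion of a minor, and the corresponding matching is decomposed into paths [9, 12]. In a layered network one can instead apply the Cauchy–Binet formula and extract a matching from a minor in each layer.

Each route passes through an auxiliary object, a minor or a separator, and needs a further result about it. The necessity proof below has no such stage. It reads the paths from equation (1), one link at a time.

The closest ideas that we know come from network coding. Jaggi et al. [13] move a frontier forwards along *given* disjoint paths and choose weights that keep its vectors independent. Our argument reverses this: the weights are given, and independence chooses the paths. Zeng, Cadambe and Médard [14] prove that linear coding attains the minimum cut of an acyclic network by removing the last link and replacing it with *all* its predecessors. They then combine the solutions of two smaller problems. We keep a *single* predecessor, so there is one smaller problem and no cut to consider.

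## IV. Conclusions

For the linear dynamics (1) with free weights, the independent path theorem follows from one exchange step and one small perturbation. The same proof covers signals shared by several nodes, provided that the paths start from distinct signals. It also justifies counting independent paths to find the largest controllable set. The analysis of random networks in [3] starts from this count, and we do not revisit it.

## V. Supplementary Information

### A. Layered network representation

We use the layered network of [3], with the interventions included as vertices. Its *points* are

- the pairs $(v_i,t)$ with $t_0<t\le t_1$;
- one *source* for each intervention $u_k(t)$ with $t_0\le t<t_1$.

In both cases, $t$ is the *time* $t(p)$ of the point $p$. Among these points we draw a link from $(v_j,t)$ to $(v_i,t+1)$ if $a_{ij}(t)\ne0$, and a link from the source $u_k(t)$ to $(v_i,t+1)$ if $b_{ik}(t)\neq0$. The weight $w_{qp}$ of a link $q\to p$ is the corresponding matrix entry. Every link advances time by one, and no link enters a source.

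*Linked:* A set $S$ of points is linked if there are $|S|$ pairwise disjoint directed paths that start at sources and end at the points of $S$. A single point counts as a path.

For $C\subseteq V$, we write $\hat C=\{(v,t_1):v\in C\}$.

### B. Dynamics

Collect all interventions in one vector $u$. The *response* $r_p$ of a point $p$ is its value when $x(t_0)=0$, regarded as a linear form in $u$. Thus the response of a source is its own coordinate of $u$, and the response of $(v_i,t)$ is $x_i(t)$. Equation (1) becomes

$$r_p=\sum_{q\to p}w_{qp}\,r_q\qquad\text{for every point } p \text{ that is not a source}, \tag{2}$$

where an empty sum is zero.

### C. Controllability

*Controllable subspace:* For given weights, $C$ is a controllable subspace at time $t_1$ in $\Delta t$ steps if, for every $x(t_0)$, a suitable $u$ gives the nodes of $C$ any prescribed states at time $t_1$.

*Structurally controllable subspace:* $C$ is structurally controllable if it is controllable for some choice of nonzero values for the nonzero entries of the matrices $\mathbf A(t)$ and $\mathbf B(t)$.

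Allowing *at most* $\Delta t$ steps gives the same notions, since a shorter control can be preceded by zero signals.

By linearity, the final state on $C$ is $(r_p(u))_{p\in\hat C}$ plus a vector that does not depend on $u$. A matrix defines a surjective map exactly when its rows are independent. Hence

$$C\text{ is controllable}\iff (r_p)_{p\in\hat C}\text{ is linearly independent}. \tag{3}$$

### D. Independent path theorem

**Theorem:** Under the dynamics (1), $C\subseteq V$ is a structurally controllable subspace at time $t_1$ in $\Delta t$ steps if and only if $\hat C$ is linked.

*Proof of necessity:* Fix any weights. By (3), it suffices to show that every set $S$ of points with linearly independent responses is linked. We use induction on $\sum_{s\in S}(t(s)-t_0)$. If $S$ contains only sources, take one-point paths. Otherwise, let $p$ be a latest non-source point of $S$, and let $W$ be the span of the responses of $S\setminus\{p\}$. Since $r_p\notin W$, equation (2) gives a link $q\to p$ with $r_q\notin W$. Thus $q\notin S$, and $(S\setminus\{p\})\cup\{q\}$ has independent responses, so it is linked by induction. None of its paths contains $p$, because each is a single source or ends at a point other than $p$ and no later than $p$. Appending $q\to p$ to the path ending at $q$ shows that $S$ is linked.

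*Proof of sufficiency:* Take disjoint paths from sources $s_1,\dots,s_m$ to the points $p_1,\dots,p_m$ of $\hat C$, in this order. Let $M_{ij}$ be the coefficient of the intervention $s_j$ in $r_{p_i}$. By (2), it is a polynomial in the weights. Give weight $1$ to the links of the paths and weight $\varepsilon$ to all other links. At $\varepsilon=0$, each non-source point on a path copies the response of its predecessor, so $\mathbf M$ is the identity matrix. By continuity, $\mathbf M$ is still invertible for small $\varepsilon>0$. All weights are then nonzero and $r_{p_1},\dots,r_{p_m}$ are independent, so $C$ is controllable by (3). ∎

*Note 1 (the formulation of [3]):* Suppose that each intervention acts on one node. Then $\hat C$ is linked exactly when $|C|$ independent time-respecting paths lead from intervention points in $(t_1-\Delta t,t_1]$ to $C$ at time $t_1$. In one direction, delete the source from each path. In the other, prepend a source to each path. These sources are distinct, because the starting points are distinct and each source has one outgoing link.

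*Note 2 (shared signals):* For arbitrary $\mathbf B(t)$, deleting the sources shows that independent paths from intervention points remain necessary. For sufficiency they must also come from distinct interventions, as in the theorem above. For example, if $\Delta t=1$ and a single signal acts on two nodes, there are two intervention points, but the two nodes cannot be controlled together.

*Note 3 (almost all weights):* If $\hat C$ is linked, the proof shows that $\det\mathbf M$ is a nonzero polynomial in the weights. Its zero set has Lebesgue measure zero, so $C$ is controllable for almost all weights. If $\hat C$ is not linked, no choice of weights makes $C$ controllable.

### E. Maximum controllable subspace problem

The temporal controllability matrix is the matrix of the map $u\mapsto x(t_1)$ with $x(t_0)=0$. Its rows are the responses of the points $(v,t_1)$. Let $N_{\mathrm C}$ be the largest number of disjoint paths from sources to these points.

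By the necessity proof, every independent set of rows is linked, so the rank is at most $N_{\mathrm C}$ for all weights. By Note 3, applied to a largest linked set, the rank equals $N_{\mathrm C}$ for almost all weights. Thus $N_{\mathrm C}$ is both the generic rank and the size of a largest structurally controllable subspace. When each intervention acts on one node, it is the quantity computed by maximum flow in [3].
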